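# How Hard Is It to Misbehave? Limits of the Misbehavior Condition for Recursive Rules over Finite Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frühwirth's misbehavior condition for Constraint Handling Rules (CHR) uses a built-in constraint $Q$ to certify that goals of a linear direct recursive rule diverge or fail. He expected the search for $Q$ to be undecidable, and asked whether his theorem has a converse and whether a most general $Q$ exists. We answer these questions for rules whose only built-in constraint is equality of finite terms.

If $Q$ must be a conjunction of equations, its existence is undecidable and its size has no computable bound. This holds even for rules that stop after at most two steps. If $Q$ may be a disjunction of two such conjunctions, its existence is decidable in polynomial time. Such a $Q$ exists exactly when some atomic goal diverges or fails after a successful first step.

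For individual goals there is no effective converse. We construct a rule with a diverging goal that no $Q$ with decidable entailment certifies. Among the $Q$ with decidable entailment for this rule, none is most general.

## 1 Introduction

A goal *misbehaves* if its computation is infinite or ends in failure. Frühwirth [5] gave a static test for misbehavior under a CHR rule

$$r:\ H \Leftrightarrow C \mid B_{bi}\land B_{ud}.$$

Here $H$ and $B_{ud}$ are atoms with the same predicate, and $C$ and $B_{bi}$ are built-in constraints. A built-in constraint $Q$ satisfies his *misbehavior condition* if

$$\exists(Q\land C\land B_{bi})\ \land\ \forall\big(Q\land C\land B_{bi}\to\exists\bar x\,(B_{ud}{=}H'\land Q'\land C')\big),\tag{M}$$

where primes mark a disjoint variant with variables $\bar x$. Every goal containing $H\land C\land Q$ then misbehaves.

Three questions are left open in [5]. Can $Q$ be found automatically? Does the result have a converse? Is there a most general $Q$? The first problem is expected there to be undecidable, because termination is. We show that it is undecidable for conjunctions of equations, but for a different reason.

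**Example 1.** Consider the rule

$$p(X,Y,A,U,Z)\Leftrightarrow X{=}Y \mid Z{=}0\land p(A,U,s(U),U,s(0)).$$

A second application always fails, because it asserts $s(0){=}0$. For each $n$, the constraint $A{=}s^n(Z)\land U{=}s^n(0)$ satisfies (M). In checking this, the term $s^n(Z)$ is used twice. With $Z{=}0$ it must equal $U$, so that the next guard holds. With $Z{=}s(0)$ it must equal $s(U)$, so that $Q$ holds again. To find $Q$ is thus to find a context $\Phi$ with $\Phi(0)=U$ and $\Phi(s(0))=s(U)$. This is a second-order unification problem.

We prove three theorems about rules whose guard and body constraints are equations between finite terms.

- The existence of a conjunction of equations satisfying (M) is undecidable, even for rules that stop within two steps (Theorem 1).
- If any constraint satisfies (M), then a disjunction of two conjunctions of equations does. Whether this happens is decidable in polynomial time (Theorem 2).
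- Constraints with decidable entailment cannot certify every diverging goal, whichever built-in relations they use, and there need not be a most general one (Theorem 3).

Like (M) itself, Theorems 1 and 2 treat failure and divergence alike. In particular, Theorem 2 does not decide non-termination.

**Related Work.** Condition (M) generalizes a condition from [4]. It resembles recurrent sets [7] and closed recurrence sets [2], but does not require every state to have a successor. Termination of a given goal is undecidable for one binary Horn clause [3]. This does not carry over to (M), since such a clause has no guard and $Q=\mathit{true}$ is a solution.

The existence of inductive invariants is undecidable for linear integer arithmetic [15] and for convex polyhedra [11]. Those reductions let the transition system run a machine from given initial states. Theorem 1 cannot be proved that way: an atom has only finitely many generalizations, so the conjunctive problem is decidable once a goal is given.

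We use several known ideas. Lemma 3 is a variant of undecidability results for rigid reachability and second-order unification [6,10], based on Plaisted's shifted pairing [14]. We prove it because we need a particular form. Semi-unification is a classical test for looping rewrite rules [9]. Section 5 combines Church-style selectors, as used in [8], with the observation that recursive assertions do not suffice for program verification [1].

**Overview of the paper.** Section 2 restates (M) in terms of sets of atoms. Sections 3, 4 and 5 prove the three theorems. Section 6 concludes.

## 2 Preliminaries

### 2.1 Equational Rules and Their Computations

Variables range over the finite ground terms of a signature with infinitely many function symbols of each arity. We use Prolog notation for lists. We write $a\succeq b$ if $a$ is an instance of $b$, and $\|a\|$ for the set of ground instances of $a$. Then $\|a\|\subseteq\|b\|$ if and only if $a\succeq b$. Atoms are identified up to renaming.

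The rule $r$ is *equational* if $C$ and $B_{bi}$ are conjunctions of equations. We assume that $C\land B_{bi}$ is satisfiable, since otherwise (M) is false. Three atoms describe such a rule:

- $G$ is $H$ under a most general unifier (mgu) of $C$.
- $L$ and $R$ are $H$ and $B_{ud}$ under an mgu of $C\land B_{bi}$.

Note that $L\succeq G$.

Our goals consist of one atom and a satisfiable conjunction of equations. Solving the equations leaves an atom $a$. The operational semantics of [5] then reads as follows. The rule applies to $a$ if and only if $a\succeq G$. The step fails if $a$ does not unify with a fresh variant of $L$. If they unify, with mgu $\theta$, we put

$$a^*=a\theta,\qquad F(a)=R\theta,$$

and $F(a)$ is the next goal. We have

$$\|F(a)\|=\{R\sigma \text{ ground}: L\sigma\in\|a\|\}.\tag{1}$$

Hence $F(a)=F(a^*)$, and $F$ preserves $\succeq$ where it is defined. An atom misbehaves *properly* if it misbehaves and its first step does not fail.

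### 2.2 Certificates

The constraint $Q$ may use auxiliary variables and, unless we say otherwise, arbitrary relations on finite terms. It shares only head variables with the rule. Parts of the head that are named in the guard can be reached by repeating the guard inside $Q$.

Some convention of this kind is needed for soundness. For $p(X)\Leftrightarrow X{=}0\mid p(Y)$, the constraint $Y{=}0$ would satisfy (M), although no goal misbehaves. The rules in Theorem 1 have no local variables, so the convention does not affect that lower bound.

Let $S_Q\subseteq\|G\|$ be the set of ground atoms $H\sigma$ such that $\sigma$ satisfies $Q\land C$. We call a set $S\subseteq\|G\|$ a *certificate* if

- $S\cap\|L\|\ne\emptyset$, and
- $L\sigma\in S$ implies $R\sigma\in S$, for all ground $\sigma$.

These are the two parts of (M). So $Q$ satisfies (M) if and only if $S_Q$ is a certificate. Conjunctions of equations give exactly the certificates of the form $\|q\|$, which we call *conjunctive*. Disjunctions give unions.

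A certificate $S$ *covers* an atom $a$ if $\|a\|\subseteq S$. In particular, $S_Q$ covers every atom that, as a goal, contains $H\land C\land Q$.

**Lemma 1.**

(a) If a certificate covers $a$, then $a\succeq G$, and it also covers $F(a)$ if this is defined. Hence $a$ misbehaves.

(b) $\|q\|$ is a certificate if and only if $q\succeq G$, $F(q)$ is defined, and $F(q)\succeq q$.

(c) If $a$ misbehaves properly, then the union of all defined sets $\|F^n(a)\|$, $n\ge0$, is a certificate.

**Proof.** By (1), the second requirement on a certificate says that it contains $\|F(a)\|$ whenever it contains $\|a\|$ and $F(a)$ is defined. Moreover, $\|a\|$ meets $\|L\|$ exactly if $F(a)$ is defined. All three claims follow. ∎

## 3 Finding a Conjunctive Certificate

### 3.1 Lemmata

A *production* $c\to t$ consists of a constant $c$ and a ground term $t$. A constant may have several productions. For a finite set $P$ of productions, we write $s\rhd s'$ if $s'$ arises from $s$ by applying productions simultaneously at some occurrences of constants, possibly none. If $s\rhd^* s'$, then $s'$ is a *descendant* of $s$.

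Only constants are rewritten. So $[s_1|s_2]\rhd s'$ holds exactly if $s'=[s_1'|s_2']$ with $s_1\rhd s_1'$ and $s_2\rhd s_2'$.

The next lemma generalizes Example 1.

**Lemma 2.** Let $P=\{c_1\to t_1,\dots,c_k\to t_k\}$, and let $\alpha,\beta$ be terms in the variables $\bar U$. The rule

$$p(X,Y,A,\bar U,Z_1,\dots,Z_k)\Leftrightarrow X{=}Y\ \Big|\ \bigwedge_{i=1}^k Z_i{=}c_i\ \land\ p(A,\alpha,\beta,\bar U,t_1,\dots,t_k)\tag{2}$$

has a conjunctive certificate if and only if $\alpha(\bar u)\rhd\beta(\bar u)$ for some ground terms $\bar u$.

**Proof.** Suppose that $\alpha(\bar u)\rhd\beta(\bar u)$. Obtain a term $a$ from $\alpha(\bar u)$ by writing $Z_i$ wherever the $i$-th production is applied. Let $q=p(X,X,a,\bar u,\bar Z)$. Then $q\succeq G$ and

$$F(q)=p(\alpha(\bar u),\alpha(\bar u),\beta(\bar u),\bar u,\bar t).$$

This is the instance of $q$ under $X\mapsto\alpha(\bar u)$ and $Z_i\mapsto t_i$. By Lemma 1(b), $\|q\|$ is a certificate.

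Conversely, let $\|q\|$ be a certificate. Since $q\succeq G$, we have $q=p(x,x,a,\bar u,\bar z)$ for some terms $x,a,\bar u,\bar z$. Since $q$ unifies with $L=p(X,X,A,\bar U,\bar c)$, each $z_i$ is $c_i$ or a variable. The mgu $\theta$ can be chosen to map each variable $z_i$ to $c_i$ and to fix the other variables of $q$. By Lemma 1(b), there is a substitution $\rho$ with

$$q\rho=F(q)=p(a\theta,\alpha(\bar u\theta),\beta(\bar u\theta),\bar u\theta,\bar t).$$

Comparing arguments gives

$$a\theta=x\rho=\alpha(\bar u\theta),\qquad a\rho=\beta(\bar u\theta),\qquad \bar u\rho=\bar u\theta,\qquad z_i\rho=t_i.$$

Let $V$ be a variable of $a$. If $V=z_i$ for some $i$, then $V\theta=c_i$ and $V\rho=t_i$. Otherwise $V\theta=V$, so $V$ occurs in $a\theta=\alpha(\bar u\theta)$ and hence in $\bar u$. Then $\bar u\rho=\bar u\theta$ gives $V\rho=V$.

In both cases $V\theta\rhd V\rho$. Therefore $a\theta\rhd a\rho$, that is, $\alpha(\bar u\theta)\rhd\beta(\bar u\theta)$. Replacing the remaining variables by a constant preserves this relation. ∎

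**Lemma 3.** Let $K\subseteq\mathbb N$ be recursively enumerable. There are a finite set $P$ of productions $c\to t$ with $c\neq t$, and terms $\alpha_n,\beta_n$ computable from $n$, such that $n\in K$ if and only if $\alpha_n\rhd\beta_n$ has a ground solution. The terms use five variables, the list constructor and a fixed finite set of constants.

**Proof.** Take a deterministic Turing machine that starts on a blank one-way infinite tape, runs forever and enumerates $K$. It outputs $n$ by entering a special state on the first cell while the tape begins with $\#1^n\#$.

Write the configuration at time $j$ as a word of length $j+1$ over an alphabet $\Gamma$, with the state attached to the scanned cell. Write $v\vdash w$ if $w$ is the configuration following $v$, and let the initial configuration follow the empty word $\varepsilon$. There is a non-empty word $u$, computable from $n$, such that $n\in K$ if and only if there is a chain

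$$\varepsilon=w_\ell\vdash w_{\ell-1}\vdash\dots\vdash w_0\quad\text{with $u$ a prefix of } w_0.\tag{3}$$

For $w=b^1\cdots b^{m+1}$ and $v=a^1\cdots a^m$, put

$$w\otimes v=(b^1,a^1)\cdots(b^m,a^m)(b^{m+1},\bot).$$

A finite automaton reading $w\otimes v$ can check $v\vdash w$. Let $\iota$ be its initial state. It accepts by a final transition that reads a pair $(b,\bot)$.

**The productions.** Apart from one constant $e$, all constants in $P$ carry a *color* $i$, taken modulo 3. They are the *letters* $a_i$ for $a\in\Gamma\cup\{\bot\}$, the *tiles* $(b,a)_i$ and $(b,\bot)_i$, the automaton *states* $s_i$, and constants $g_i$. Letters have no productions. For $a,b\in\Gamma$, the productions are

$$\begin{array}{ll}
(b,a)_i\to b_{i-1}, & (b,a)_i\to a_i,\\
(b,\bot)_i\to[b_{i-1}|\bot_{i-1}],\quad & (b,\bot)_i\to\bot_i,\\
s_i\to[(b,a)_i\,|\,s'_i] & \text{for each transition from $s$ to $s'$ on $(b,a)$},\\
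s_i\to(b,\bot)_i & \text{for each final transition from $s$ on $(b,\bot)$},\\
g_i\to[\iota_i|g_{i+1}], & g_i\to[\bot_{i-1}|g_i],\\
e\to[g_0|e].
\end{array}$$

Encode a word by $\langle a^1\cdots a^m\rangle_i=[a^1_i,\dots,a^m_i|\bot_i]$, so that $\langle\varepsilon\rangle_i=\bot_i$. The *$i$-row* of $w\otimes v$ is the list of its tiles in color $i$, with the last tile as the tail of the list. Call a term *$i$-pure* if all its constants are letters of color $i$. Inspection of the productions gives three facts.

- (F1) The descendants of $\iota_i$ whose constants are all tiles are exactly the $i$-rows of the words $w\otimes v$ with $v\vdash w$.
- (F2) In one step, such a row reaches exactly one $(i-1)$-pure term, namely $\langle w\rangle_{i-1}$, and exactly one $i$-pure term, namely $\langle v\rangle_i$.
- (F3) A descendant of $\iota_i$ contains only states and tiles of color $i$ and letters of colors $i-1$ and $i$. Hence a common descendant of $\iota_i$ and $\iota_{i+1}$ is $i$-pure.

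**The terms.** Let $\hat u$ be $\langle u\rangle_0$ with its tail $\bot_0$ replaced by the variable $U_4$. Put $D=[U_2|U_3]$ and $E=[\hat u|U_5]$. Let $\alpha_n=[U_1,D,U_3]$ and $\beta_n=[[D|U_1],E,E]$. Then $\alpha_n\rhd\beta_n$ is the conjunction of

$$U_1\rhd[D|U_1],\qquad D\rhd E,\qquad U_3\rhd E.\tag{4}$$

**A chain gives a solution.** Assume (3), and let $w_{-1}$ be the configuration following $w_0$. For $0\le j\le\ell$, let $x_j$ be the $j$-row of $w_{j-1}\otimes w_j$. Choose $U_2,\dots,U_5$ so that

$$D=[x_0,\dots,x_\ell|g_{\ell+1}],\qquad E=[\langle w_0\rangle_0,\dots,\langle w_\ell\rangle_\ell|g_{\ell+1}].$$

By (F2), $D\rhd E$. By (F2) and the production $g_{\ell+1}\to[\bot_\ell|g_{\ell+1}]$, also $U_3\rhd E$. By (F1), there is a derivation $g_0=D_0\rhd\dots\rhd D_m=D$. Then $U_1=[D_{m-1},\dots,D_0|e]$ satisfies the first relation in (4).

**A solution gives a chain.** Take a ground solution of (4). Write $U_1=[d_1,\dots,d_h|c]$, where $c$ is not a list cell, and put $d_0=D$. The first relation gives

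$$d_h\rhd\dots\rhd d_0\qquad\text{and}\qquad c\rhd[d_h|c].$$

So $c\to[d_h|c]$ is a production. Hence $d_h$ is $g_0$, a letter, or a tile $(b,a)_i$ with $a\in\Gamma$. In the last two cases all descendants of $d_h$ are constants, whereas $D$ is a list cell. Thus $D$ is a descendant of $g_0$.

It follows that $D=[x_0,\dots,x_m|g]$ with $m\ge0$, where $g$ is one of the $g_i$. Since $D\rhd E$, we have $E=[y_0,\dots,y_m|z]$ with $x_j\rhd y_j$. Since $U_3\rhd E$, we have $x_{j+1}\rhd y_j$ for $j<m$, and $g\to[y_m|z]$ is a production. Put $x_{m+1}=y_m$. Then $[x_0,\dots,x_{m+1}|z]$ is a descendant of $g_0$, and

$$x_j\rhd y_j\quad\text{and}\quad x_{j+1}\rhd y_j\qquad(0\le j\le m).\tag{5}$$

Each $x_j$ stems from a production for some $g_i$. Suppose all these productions were of the first kind, $g_i\to[\iota_i|g_{i+1}]$. Then $y_m=\iota_{m+1}$ would be a descendant of $\iota_m$, contrary to (F3). So let $x_{\ell+1}$ be the first element that stems from a production of the second kind. Then $x_{\ell+1}=\bot_\ell$, and $x_j$ is a descendant of $\iota_j$ for $j\le\ell$.

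The term $y_0$ is a list cell, so by (5) neither $x_0$ nor $x_1$ is a letter. Thus $\ell\ge1$. By (5), $y_\ell=\bot_\ell$. By (5) and (F3), $y_j$ is also $j$-pure for each $j<\ell$.

Let $1\le j\le\ell$. By (5), each constant of $x_j$ reaches in one step both a $(j-1)$-pure and a $j$-pure term. Neither a letter nor a state does so. By (F1), $x_j$ is therefore the $j$-row of some $w\otimes v$ with $v\vdash w$. By (F2), $y_{j-1}=\langle w\rangle_{j-1}$ and $y_j=\langle v\rangle_j$. Finally, $y_\ell$ encodes $\varepsilon$ and $y_0$ is an instance of $\hat u$. So the words encoded by $y_\ell,\dots,y_0$ form a chain (3). ∎

### 3.2 Undecidability Theorem

**Theorem 1.** The set of equational rules that have a conjunctive certificate is complete for the recursively enumerable sets. Hardness holds for a family of rules in which

- the arity is fixed, there are no local variables, and terms use only lists and constants;
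- the guard is $X{=}Y$, and the body equations are a fixed conjunction of bindings of variables to constants;
- every computation from an atom has at most two steps.

No computable function of the rule bounds the size of its smallest conjunctive certificate, when one exists.

**Proof.** The test in Lemma 1(b) is decidable, so the set is recursively enumerable. For hardness, apply Lemma 3 to a complete set $K$ and insert $P,\alpha_n,\beta_n$ into rule (2). By Lemma 2, the rule has a conjunctive certificate if and only if $n\in K$. A second application of the rule asserts $t_1{=}c_1$ and fails.

There are finitely many atoms of each size, up to renaming of variables and of function symbols that do not occur in the rule. A computable size bound would therefore give a decision procedure. ∎

## 4 One Disjunction Suffices

### 4.1 Lemmata

Let $(h,b)$ be a pair of atoms with the same predicate. Its *extra variables* are those of $b$ that do not occur in $h$. A *matching step* leads from an instance $h\nu$ to its *successor* $b\nu$, where $\nu$ maps the extra variables to distinct variables not in $h\nu$. Taking successors preserves $\succeq$. For the pair $(L,R)$, the successor of $a^*$ is $F(a)$.

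**Lemma 4.** Let $d$ be an atom. The set of instances of $h$ whose successor is an instance of $d$ is either empty or the set of all instances of one atom $h\mu$. One unification determines the case and computes $\mu$.

**Proof.** Rename $d$ apart and regard the extra variables as new constants. Let $\nu$ be a substitution on the variables of $h$ whose values avoid these constants. Then $b\nu\succeq d$ if and only if $\nu$ extends to a unifier of $b$ and $d$. This holds if and only if $b$ and $d$ have an mgu $\mu$ and $h\nu\succeq h\mu$. So the set is empty if there is no mgu or if $h\mu$ contains a new constant. Otherwise it consists of the instances of $h\mu$. ∎

*Uniform semi-unification* asks, for terms $s$ and $t$, whether $s\nu\rho=t\nu$ for some substitutions $\nu$ and $\rho$. It is decidable in polynomial time [9,12].

This remains true for terms given as directed acyclic graphs. Name each inner node by a variable. For each defining equation $Y=f(\bar Y)$, append arguments $Z,Z$ on the side of $s$ and $Y,f(\bar Y)$ on the side of $t$, with $Z$ new. These arguments enforce exactly $Y\nu=f(\bar Y)\nu$.

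**Lemma 5.** The pair $(h,b)$ admits an infinite sequence of matching steps if and only if some atom $a\succeq h$ has a successor that is an instance of $a$. This is decidable in polynomial time, also for atoms given as directed acyclic graphs.

**Proof.** Such an atom $a$ starts an infinite sequence, because taking successors preserves $\succeq$.

Conversely, let $a_0$ start an infinite sequence. Put $h_0=h$, and let $h_{k+1}$ be the atom given by Lemma 4 for $d=h_k$. By induction, $h_k$ exists, and its instances are exactly the atoms that admit $k+1$ steps. Hence $a_0\succeq h_{k+1}\succeq h_k$ for all $k$. Since $a_0$ has finitely many generalizations, $h_{k+1}$ is a variant of $h_k$ for some $k$. Take $a=h_{k+1}$.

Without extra variables, the criterion reads $h\nu\rho=b\nu$, which is uniform semi-unification. It remains to eliminate the extra variables $W_1,\dots,W_m$. Take new unary symbols $f_1,\dots,f_m,s$ and a new variable $T$, which serves as a clock. Add the argument $T$ to $h$ and the argument $s(T)$ to $b$, and replace each $W_i$ by $f_i(T)$. We show that this neither creates nor destroys the existence of an infinite sequence.

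Given an infinite sequence for the original pair, choose all variables introduced along it to be distinct and new. Give the $n$-th atom the clock $s^n(0)$, and replace the variable introduced for $W_i$ in step $n$ by $f_i(s^n(0))$. This is an infinite sequence for the clocked pair.

Now let $a_0,a_1,\dots$ be an infinite sequence for the clocked pair, with clocks $\tau_n=s^n(\tau_0)$. By induction, a subterm of $a_n$ with root $f_i$ is a subterm of $a_0$ or equals $f_i(\tau_j)$ for some $j<n$. Once $n$ exceeds the size of $a_0$, no term $f_i(\tau_n)$ occurs in $a_n$. From that point on, drop the clock and replace the maximal subterms with a root among the $f_i$ by new variables, using one variable for each distinct term. The $f_i$ do not occur in the original pair, so the result is an infinite sequence of matching steps for that pair. ∎

### 4.2 Completeness Theorem

**Theorem 2.** For an equational rule, the following are equivalent.

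1. Some atom misbehaves properly.
2. The rule has a certificate.
3. The rule has a certificate of the form $\|q_1\|\cup\|q_2\|$.

Whether they hold is decidable in polynomial time.

**Proof.** Clearly 3 implies 2. If $S$ is a certificate, any atom in $S\cap\|L\|$ misbehaves properly by Lemma 1(a). So 2 implies 1. We show that 1 implies 3 by a case distinction that is also the algorithm.

Apply Lemma 4 to the pair $(L,R)$ and $d=G$. If the set is empty, the guard never holds after a successful step, and all three statements are false. Otherwise we obtain an atom $L_1\succeq L$, with successor $R_1$, such that

$$F(a)\succeq G\iff a^*\succeq L_1\tag{6}$$

whenever $F(a)$ is defined. Let $\gamma$ replace the variables of $L_1$ by distinct new constants, and let $L'$ be a fresh variant of $L$.

**Case 1: $R_1\gamma$ does not unify with $L'$.** Put $q_1=L_1\gamma$ and $q_2=R_1\gamma$. Then $q_1\succeq G$, and $F(q_1)=q_2\succeq G$ by (6). The step from $q_2$ fails. By Lemma 1(c), $\|q_1\|\cup\|q_2\|$ is a certificate, and all three statements are true.

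**Case 2: $R_1\gamma$ unifies with $L'$.** Run the unification algorithm, and then turn the new constants back into the variables of $L_1$. Each transformation in this run is valid for all values of these variables. So the equation $R_1=L'$ is equivalent to a solved form $\kappa$ that binds no variable of $L_1$. Put $R_2=R_1\kappa$.

*Claim.* If $a^*\succeq L_1$, then $F(a)$ unifies with $L'$, and $F(a)^*$ is the successor of $a^*$ for the pair $(L_1,R_2)$.

To see this, write $a^*=L_1\nu$. Here $\nu$ acts only on the variables of $L_1$, and its values avoid the variables of $L'$ and the extra variables of $R_1$. Then $F(a)=R_1\nu$. Applying $\nu$ to the right-hand sides of $\kappa$ gives a solved form of $R_1\nu=L'$. Hence $F(a)^*=R_2\nu$. The extra variables of $R_2$ are unchanged by $\nu$ and do not occur in $a^*$. This proves the claim.

By (6) and the claim, no computation fails after a successful first step. So if $a$ misbehaves properly, its computation is infinite. Then $a^*,F(a)^*,F^2(a)^*,\dots$ is an infinite sequence of matching steps for $(L_1,R_2)$.

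Suppose now that $(L_1,R_2)$ admits any infinite sequence. Lemma 5 gives an atom $a\succeq L_1$ with a successor $a'\succeq a$. Note that $a^*=a$. Put $q=F(a)$. Then $q\succeq G$ by (6), and $q^*=a'$ by the claim. Therefore

$$F(q)=F(a')\succeq F(a)=q,$$

and $\|q\|$ is a certificate. This gives 3 with $q_1=q_2=q$. In Case 2, each of the three statements is thus equivalent to the existence of an infinite sequence for $(L_1,R_2)$.

The algorithm performs a fixed number of unifications, which take polynomial time on directed acyclic graphs [13]. It then calls Lemma 5 at most once. ∎

**Example 2.** The recursive rule for *double* in [5] has

$$G=\mathit{double}(s(X),Y),\quad L=\mathit{double}(s(X),s(s(Y))),\quad R=\mathit{double}(X,Y).$$

It falls under Case 1. For new constants $c$ and $d$, the certificate consists of the two atoms $\mathit{double}(s(s(c)),s(s(d)))$ and $\mathit{double}(s(c),d)$.

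Theorem 1 needs both the guard and the body equations. If $G$ is the most general atom, then $Q=\mathit{true}$ satisfies (M). If there are no body equations, then $L=G$ and Case 1 cannot occur, because $R_1\gamma\succeq G$. The algorithm then decides the existence of a conjunctive certificate.

## 5 No Effective Converse for Individual Goals

Theorem 2 is a converse of Frühwirth's theorem for rules. For a given properly misbehaving atom, Lemma 1(c) provides a certificate too, but a constraint solver may be unable to use it.

Call a certificate *effective* if it is decidable whether it covers a given atom. For $S_Q$, this is the test whether a conjunction of equations entails that the goal satisfies $C\land Q$. Finite unions of sets $\|q_i\|$ are effective. Indeed, replacing the variables of $a$ by new constants shows that $a$ is covered exactly if $a\succeq q_i$ for some $i$.

**Theorem 3.** There is an equational rule with the following properties.

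(a) Some atom has an infinite computation but is covered by no effective certificate.

(b) For every effective certificate $S$, some atom with an infinite computation is not covered by $S$, but is covered by a certificate that is a finite union of sets $\|q\|$. Hence no effective certificate contains all the others.

**Proof.** We first simulate a register machine by one rule, and then choose the machine.

**The simulation.** Let the machine have $k$ registers, instructions labelled $1,\dots,m$, and a halting label. Encode the halting label by a constant. Encode the other labels $i$ and the numbers $n$ by

$$\hat\imath=\mathit{sel}(V_1,\dots,V_m,V_i),\qquad \underline 0=c(V,V',V,[\,]),\qquad \underline{n+1}=c(V,V',V',\underline n).$$

Each occurrence of $\mathit{sel}$ or $c$ has its own new variables. The configuration $(i,n_1,\dots,n_k)$ is encoded by the atom $p(\hat\imath,[\underline{n_1},\dots,\underline{n_k}])$.

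For each instruction $i$ we define a term $T_i$ with its own variables. Let the instruction act on register $j$, and let $M(t)$ be the list $[M_1,\dots,M_k]$ with $t$ in place of $M_j$.

- For "increment and go to $i_0$", let
$$T_i=\big[M(M_j),\ [\hat\imath_0,M(c(V,V',V',M_j))]\big].$$
- For "if zero go to $i_0$, else decrement and go to $i_1$", let
$$T_i=\big[M(c(o_0,o_1,O,M_j)),\ O\big],$$
where $o_0=[\hat\imath_0,M(\underline0)]$ and $o_1=[\hat\imath_1,M(M_j)]$.

The rule is

$$p(I,N)\Leftrightarrow I{=}\mathit{sel}(Y_1,\dots,Y_m,Y)\ \Big|\ \bigwedge_{i=1}^m Y_i{=}T_i\ \land\ Y{=}[N,[I',N']]\ \land\ p(I',N').$$

The rule does not apply to a halting configuration. In a configuration with label $i$, the guard holds and identifies $Y$ with $Y_i$. The equations for the other $Y_l$ bind variables that have no further use. What remains is $T_i=[N,[I',N']]$.

For an increment, this equation directly binds $I'$ and $N'$ to the next configuration. For a test, it binds the variables $V$ and $V'$ in the top cell of register $j$ to $o_0$ and $o_1$. They occur only in that cell, so unification succeeds. The third argument of the cell makes $O=o_0$ if the register is zero, and $O=o_1$ otherwise. The used cell is discarded. In all cases, $F$ maps the code of a configuration to the code of its successor.

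**The machine.** Let $K_0$ and $K_1$ be disjoint recursively enumerable sets that no decidable set separates. Let $\eta$ be an injective computable enumeration of $K_0$. The machine has two entry labels. Let $a_n$ and $a_n'$ encode the configurations with these labels and registers $(n,0,\dots,0)$.

From either configuration, the machine enumerates $K_0$ and $K_1$ in parallel until $n$ appears. If $n\in K_1$, it halts. If $n=\eta(j)$, the run from $a_n$ continues to $a_{\eta(j+1)}$, whereas the run from $a_n'$ enters a loop that repeats one configuration. By Lemma 1(a), no certificate covers $a_n$ or $a_n'$ for $n\in K_1$.

(a) The computation of $a_{\eta(0)}$ is infinite and visits $a_n$ for every $n\in K_0$. If a certificate $S$ covers $a_{\eta(0)}$, it covers all these atoms. Then $\{n: S\text{ covers }a_n\}$ separates $K_0$ from $K_1$, so $S$ is not effective.

(b) If $S$ is effective, then $\{n:S\text{ covers }a_n'\}$ is decidable and disjoint from $K_1$. It therefore misses some $n\in K_0$. The computation of this $a_n'$ is infinite and visits only finitely many atoms. By Lemma 1(c), their ground instances form the required certificate. ∎

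## 6 Conclusions

For rules over equality of finite terms, the difficulty of the misbehavior condition depends on the form of $Q$. No algorithm decides whether a conjunction of equations will do, even for rules whose termination is evident. With one disjunction, the condition detects every rule that has a properly misbehaving atom, and its solvability is decidable in polynomial time. Richer constraints can cover more goals but detect no more rules. As long as entailment stays decidable, they cannot cover all diverging goals.

**Future Work.** The number $k$ of body bindings in Theorem 1 is fixed but large. We do not know whether one binding suffices, as in Example 1. Our reduction also uses a guard that compares two unknown terms. We leave open whether the conjunctive problem stays undecidable when no variable occurs twice in $G$.
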